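# THE ADMISSIBLE VECTORS IN AN EXISTENCE THEOREM FOR THE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

A theorem of Parida and Roy guarantees solutions to the complementarity problems of a continuous, positively homogeneous map $G$ whenever a certain system, depending on a vector $d>0$, is inconsistent. We ask what the set $D(G)$ of such vectors can be. For matrices of unrestricted order, it can have the homotopy type of any finite simplicial complex. For matrices of order $n$, the largest number of its components is $2^{\Theta(n^2)}$. Deciding whether it is nonempty is $\Sigma_2^p$-complete for rational matrices, and $\exists\forall\mathbb R$-complete for rational homogeneous polynomial maps of each fixed degree at least two. For continuous maps in dimension $n\ge3$, we determine exactly which sets occur.

## 1. INTRODUCTION

For a continuous map $F:R^n_+\to R^n$, let $\mathrm{SOL}(F)$ be the set of solutions of the complementarity problem

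$$x\ge0,\quad F(x)\ge0,\quad \langle x,F(x)\rangle=0. \qquad\ldots(1)$$

Let $G$ be continuous and positively homogeneous, and let $d>0$. Parida and Roy (1982, Theorem 2) show that $\mathrm{SOL}(G+q)$ is nonempty for every $q$ if the system

$$\begin{aligned}&G_j(x)+\theta d_j=0\ \text{ if }x_j>0,\qquad G_j(x)+\theta d_j\ge0\ \text{ if }x_j=0,\\&\theta=-\langle x,G(x)\rangle\ge0,\qquad 0\ne x\ge0\end{aligned}\qquad\ldots(2)$$

is inconsistent. In that case we call $d$ *admissible*, and we write $D(G)$ for the set of admissible vectors. Karamardian (1972) used the vector of ones. A free vector $d$ appears in Garcia (1973) and Karamardian (1976), and, for tensors and polynomial maps, in Gowda *et al.* (2015) and Gowda (2017). The matrices that have an admissible vector form the class **R** of Cottle *et al.* (1992).

To apply the theorem one must find $d$, so it is natural to ask which sets $D(G)$ occur. We know of no earlier study of this question. For strictly copositive matrices, P-matrices and semimonotone $R_0$-matrices, every $d>0$ is admissible. Pratihar *et al.* (2026) give rules for constructing admissible vectors of certain block matrices. On the computational side, Coxson (1994) and Tseng (2000) proved that recognizing P-, $R_0$-, semimonotone and several other classes of matrices is co-NP-complete.

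In this paper we show that, after multiplication by a Euclidean space, every open polyhedral subset of a cube is homeomorphic to the admissible set of a matrix. The same construction gives the order of the logarithm of the largest number of components. It also shows that recognizing the class **R** is complete for the second level of the polynomial hierarchy, and gives the corresponding result for polynomial maps. Finally, we characterize the admissible sets of continuous homogeneous maps for $n\ge3$.

## 2. NOTATIONS AND PRELIMINARIES

We write $e$ for a vector of ones, $|x|=\sum|x_j|$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. Maxima and powers of vectors are taken componentwise. The simplex $\{x\in R^n_+:|x|=1\}$ is denoted by $\Delta$, its relative interior by $\Delta^\circ$, and its relative boundary by $\partial\Delta$. A matrix is identified with its linear map.

A map $G$ is *homogeneous of degree* $\beta>0$ if $G(\lambda x)=\lambda^\beta G(x)$ for $\lambda\ge0$. Parida and Roy allow any factor $c(\lambda)$ tending to infinity. Unless $G=0$, such a factor is continuous and multiplicative, so it is a positive power of $\lambda$.

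The map $G$ is $R_0$ if $\mathrm{SOL}(G)=\{0\}$. In (2), the equation $\theta=-\langle x,G(x)\rangle$ follows from the first line once $x$ and $\theta$ are rescaled so that $\langle x,d\rangle=1$. Hence

$$D(G)=\{d>0:\ \mathrm{SOL}(G)=\mathrm{SOL}(G+d)=\{0\}\},$$

and this set is invariant under positive scaling.

As in Megiddo and Kojima (1977), we pass to a map of $R^n$, namely

$$\Phi(w)=w^+-G\big((w^-)^{1/\beta}\big). \qquad\ldots(3)$$

It is homogeneous of degree one and is the identity on $R^n_+$. The solutions of $\Phi(w)=q$ correspond bijectively to the points $(w^-)^{1/\beta}$ of $\mathrm{SOL}(G+q)$. If $G$ is $R_0$, then $\Phi$ vanishes only at $0$ and so has a Brouwer degree. If $d\in D(G)$, then $d$ is its own only preimage, and the degree is one.

A *network* of length $h\ge1$, with inputs $a\in R^k$ and $\xi\in R^l$ ($l\ge0$), is a list of affine functions $\ell_0,\ldots,\ell_h$. It computes the function $f$ given by

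$$z_j=\ell_j(a,\xi,z_1,\ldots,z_{j-1})^+\quad(1\le j\le h),\qquad f(a,\xi)=\ell_0(a,\xi,z).$$

The class $\exists\forall\mathbb R$ consists of the problems reducible in polynomial time to the truth of $\exists\forall$-sentences over the ordered field of reals. We use the following known results.

*Lemma 1* — (a) (Stockmeyer 1976.) It is $\Sigma_2^p$-complete to decide whether $\exists a\in\{0,1\}^k\ \forall\xi\in\{0,1\}^l:\Psi(a,\xi)$, where $\Psi$ is a disjunction of conjunctions of three literals.

(b) (Schaefer and Štefankovič 2024, Section 2.3.) It is $\exists\forall\mathbb R$-complete to decide whether $\exists a\in[0,1]^k\ \forall\eta\in[0,1]^N:P(a,\eta)>0$, where $P$ is an integer polynomial of degree at most a suitable absolute constant.

*Lemma 2* (Hahn–Mazurkiewicz; see Nadler 1992) — A nonempty metric space is a continuous image of $[0,1]$ if and only if it is compact, connected and locally connected.

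## 3. MAIN RESULTS

We shall make a complementarity problem carry out a computation on some of the components of $d$. The difficulty is that each auxiliary variable brings a new component of $d$, which is also free and may spoil the computation. The next lemma forces these new components to be small.

Let $\beta$ be a positive integer. Let $H(t,p,a,u)\in R^m$ and $E(t,a,u)\in R$ be homogeneous polynomials of degree $\beta$ in $t,p\in R$, $a\in R^k$ and $u\in R^m$. We impose two conditions.

(A) There is $C\ge1$ such that $|u|\le C(t+p)$ whenever $t,p\ge0$, $tp=0$, $0\le a\le te$, $b\ge0$ and $u\in\mathrm{SOL}(H(t,p,a,\cdot)+b)$.

(B) For each $b\ge0$ with $|b|\le1$, there is $u\ge0$ with $H(0,1,0,u)+b=0$.

For $a\in[0,1]^k$ and $b\ge0$, put

$$\phi(a,b)=\min\{E(1,a,u):u\in\mathrm{SOL}(H(1,0,a,\cdot)+b)\}.$$

The solution set is compact by (A), and the minimum of the empty set is $+\infty$.

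Fix $K\ge1$. Let $L$ be $KC^\beta$ times the sum of the absolute values of all coefficients of $H$ and $E$. In the situation of (A), we then have

$$K\langle e,H\rangle\le L(t+p)^\beta,\qquad E\le L(t+p)^\beta. \qquad\ldots(4)$$

Let $n=k+m+6$, write $x=(y,s,t,p,r,v,a,u)\in R^n_+$, and index the components of $G$ and $d$ in the same way. With a bar denoting the $\beta$-th power, define

$$\begin{aligned}
G_y&=\bar s-\bar y,& G_s&=2\bar r-\bar s-\bar v,\\
G_t&=\bar t+\bar s-\bar y,& G_p&=\bar p-\bar s+\bar y,\\
G_r&=\bar r-\bar p-K\langle e,H\rangle+L\bar t,\quad& G_v&=\bar v-E+L\bar p,\\
G_a&=\bar a-\bar t e,& G_u&=H.
\end{aligned}\qquad\ldots(5)$$

Finally, put

$$\mu(d)=d_p+d_r+K|d_u|,\qquad \tau(d)=d_y-d_t,\qquad \pi(d)=e-d_a/\tau(d).$$

*Lemma 3* — Under (A) and (B), the map (5) has the following properties.

(a) $G$ is $R_0$.

(b) A vector $d>0$ is admissible if and only if $\tau(d)>0$ and $\delta=d/\tau(d)$ satisfies

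$$\mu(\delta)<\delta_s<\phi\big((\pi(d)^+)^{1/\beta},\delta_u\big)-\delta_v. \qquad\ldots(6)$$

(c) $\mathrm{SOL}(G+q)\neq\emptyset$ for every $q\in R^n$.

PROOF: Let $d>0$ or $d=0$, and let $x\in\mathrm{SOL}(G+d)$. The complementarity conditions in the rows $t,p,a,r,v$ are equivalent to

$$\begin{aligned}&\bar t=(\bar y-\bar s-d_t)^+,\qquad \bar p=(\bar s-\bar y-d_p)^+,\qquad \bar a=(\bar te-d_a)^+,\\&\bar r=(\bar p+K\langle e,H\rangle-L\bar t-d_r)^+,\qquad \bar v=(E-L\bar p-d_v)^+.\end{aligned}\qquad\ldots(7)$$

Thus $tp=0$ and $0\le a\le te$. Also $u\in\mathrm{SOL}(H(t,p,a,\cdot)+d_u)$, so (A) and (4) apply. Write $\mu=\mu(d)$.

*Solutions with $y=0$.* Here $t=0$ and $a=0$, and $v=0$ by (4). Since $H\ge-d_u$ and $\bar p\ge\bar s-d_p$, we have $\bar r\ge(\bar s-\mu)^+$. Therefore

$$G_s+d_s\ge d_s-\mu+|\bar s-\mu|.$$

If $d_s>\mu$, or if $d=0$, complementarity gives $s=0$. Then $p=0$, $u=0$ by (A), and $r=0$. So $x=0$.

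Suppose instead that $d>0$ and $d_s\le\mu$. Put $\bar s=2\mu-d_s\ge\mu$ and $\bar p=\bar s-d_p>|d_u|$. By (B) and homogeneity, there is $u\ge0$ with $H(0,p,0,u)=-d_u$. Put $\bar r=\bar s-\mu$, and let $y,t,v,a$ vanish. Then (7) holds, $G_s+d_s=0$ and $G_y+d_y>0$. This is a nonzero solution.

*Solutions with $y>0$.* Here $\bar y=\bar s+d_y$. Hence $p=0$ and $\bar t=\tau(d)^+$, so that $t$ and $a$ depend on $d$ only. By (4), $r=0$. The row $s$ now requires

$$d_s-\bar s-(E-d_v)^+\ge0.$$

For $d=0$ this contradicts $s=y>0$, and (a) is proved.

For $d>0$ it implies $E(t,a,u)\le d_s+d_v$. Conversely, any $u\in\mathrm{SOL}(H(t,0,a,\cdot)+d_u)$ with $E(t,a,u)\le d_s+d_v$ extends to a nonzero solution: take $s=0$ and $\bar y=d_y$, and use (7). If $\tau(d)\le0$, then $u=0$ is such a vector. If $\tau(d)>0$, we may scale $d$ so that $\tau(d)=1$, and such a vector exists exactly when the second inequality in (6) fails. This proves (b).

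For (c), replace $E$ by $E+\lambda t^\beta$ with $\lambda\ge0$, keeping $L$ fixed. The bound on $E$ in (4) was used only when $t=0$, so (a) and (b) remain true, with $\phi+\lambda$ in place of $\phi$. For large $\lambda$ there is an admissible vector, so the map (3) has degree one. By (a) and homotopy invariance, it has degree one for $\lambda=0$ also. It is therefore onto. ∎

By (6), the pairs $(\pi(d),\delta_u)$ with $d\in D(G)$ form exactly the set

$$\Omega=\{(\alpha,b):\ \alpha\in(-\infty,1)^k,\ b>0,\ K|b|<\phi((\alpha^+)^{1/\beta},b)\}. \qquad\ldots(8)$$

We first apply this with $\beta=1$.

*Lemma 4* — Let $f$ be computed by a network of length $h$, and put

$$W=\{a\in[0,1]^k: f(a,\xi)>0\text{ for all }\xi\in\{0,1\}^l\},\qquad W'=\{\alpha\in(-\infty,1)^k:\alpha^+\in W\}.$$

There are an $R_0$-matrix $M$ of order $n=k+3l+h+6$ and a homeomorphism $D(M)\to W'\times R^{n-k}$ whose first component is $\pi$. Moreover, $\mathrm{SOL}(M+q)\ne\emptyset$ for all $q$. If the network is rational, then $M$ is rational and can be computed in polynomial time.

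PROOF: Make each $\ell_j$ linear by multiplying its constant term by $t$. Let $u=(g,g',\xi,z)$ with $g,g'\in R^l$, so that $m=3l+h$. Let $H^0(t,a,u)$ have the four blocks

$$g+2g'-te,\qquad 2g+g'-te,\qquad \xi-g+g',\qquad (z_j-\ell_j)_{1\le j\le h}.$$

The matrix $A$ of $H^0(0,0,\cdot)$ is block triangular and nonsingular. Let $\kappa$ be the largest absolute value of an entry of $A^{-1}$, and put

$$H=H^0-p\kappa Ae,\qquad E=\ell_0.$$

Condition (B) holds with $u=\kappa e-A^{-1}b$. For (A), note that if a variable is positive in a solution, its row of $H+b$ vanishes. The variable is then bounded above by a linear form in $t,p,a$ and the earlier variables. Induction along the variables gives a constant $C$.

Now let $t=1$ and $p=0$. Consider one pair $(g_i,g_i')$, and let $b_1,b_2$ be the corresponding components of $b$. Its two rows always have a complementary solution: if, say, $b_1\le b_2$, take $((1-b_1)^+,0)$. For $|b|\le\frac12$, the solutions are exactly

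$$(1-b_1,\,0),\qquad(0,\,1-b_2),\qquad\tfrac13(1+b_1-2b_2,\ 1-2b_1+b_2).$$

Once these pairs are chosen, the remaining variables are determined in turn by

$$\xi=(g-g'-b_\xi)^+,\qquad z_j=(\ell_j-b_{z_j})^+.$$

At $b=0$ the three choices give $\xi_i=1,0,0$. Consequently

$$\phi(a,0)=\min\{f(a,\xi):\xi\in\{0,1\}^l\}.$$

For $|b|\le\frac12$, the function $\phi$ is a minimum of $3^l$ continuous piecewise affine functions of $(a,b)$. Choose $\Lambda\ge1$ to be a Lipschitz constant for $\phi$ in $b$ on this region, and so large that $\phi(a,b)\le\Lambda$ for all $a\in[0,1]^k$ and all $b\ge0$. The latter is possible by (A), since solutions always exist.

Take $K=2\Lambda$, and let $M$ be the matrix of (5). The constants $C$ and $\Lambda$ come from recursions of $O(m)$ steps, each involving sums of absolute values of coefficients. For a rational network, they and $M$ are thus computable in polynomial time. By Lemma 3, only the homeomorphism remains to be found.

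Write $b=\rho\omega$ with $\omega>0$ and $|\omega|=1$. The function

$$\rho\mapsto\phi(\alpha^+,\rho\omega)-K\rho$$

is continuous and strictly decreasing on $[0,\frac12]$, and is nonpositive for $\rho\ge\frac12$. If $\alpha\notin W'$, it is never positive. If $\alpha\in W'$, it is positive exactly to the left of its unique zero $\rho_0(\alpha,\omega)$ in $(0,\frac12]$. The function $\rho_0$ is bounded and has a closed graph, so it is continuous. Hence $(\alpha,b)\mapsto(\alpha,\omega,\rho/\rho_0)$ identifies $\Omega$ with the product of $W'$ and an open $m$-cell.

Next, by (6), the map

$$d\mapsto\left((\pi(d),\delta_u),\ \tau(d),\ d_t,\ \frac{(\delta_p,\ \delta_r,\ \delta_v,\ \delta_s-\mu(\delta))}{\phi(\pi(d)^+,\delta_u)-K|\delta_u|}\right)$$

is a homeomorphism of $D(M)$ onto $\Omega\times(0,\infty)^2\times\{w\in R^4:w>0,\ |w|<1\}$. Composing the two maps proves the lemma. ∎

*Remark 1*: Expressing piecewise linear maps by linear complementarity conditions is an established technique; see Eaves and Lemke (1981) and, for networks, Aydinoglu *et al.* (2021). Encoding a decision problem by the existence of a second solution is familiar from Gilboa and Zemel (1989). What Lemma 3 adds is control over all positive right-hand sides at once.

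We can now describe the topology of admissible sets of matrices.

*Theorem 1* — Let $U\subset(0,1)^k$, and suppose that $[0,1]^k\setminus U$ is a finite union of convex polytopes. Then, for some $n$, there is an $n\times n$ matrix $M$ such that $D(M)$ is homeomorphic to $U\times R^{n-k}$. The projection onto $U$ is the linear-fractional map $\pi$.

PROOF: Write the $i$-th polytope as $\{a:\gamma_{ij}(a)\le0\text{ for all }j\}$ with $\gamma_{ij}$ affine, and put

$$f(a)=\min_i\sum_j\gamma_{ij}(a)^+.$$

Since $\min(x_1,x_2)=x_1-(x_1-x_2)^+$, a network with $l=0$ computes $f$. In Lemma 4 we then have $W=W'=U$. ∎

*Corollary 1* — Every finite simplicial complex is homotopy equivalent to $D(M)$ for some matrix $M$.

PROOF: Embed the complex linearly in some $(0,1)^k$, and let $U$ be the interior of a small regular neighbourhood. ∎

*Remark 2*: Universality theorems in this spirit are known for sets of Nash equilibria (Datta 2003, Balkenborg and Vermeulen 2014). They concern the solution set of one problem. Theorem 1 concerns the positive right-hand sides for which zero is the only solution.

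A matrix has only $2^n$ complementary cones, but its admissible set can have far more components than that.

*Theorem 2* — Let $\nu(n)$ be the largest number of connected components of $D(M)$ over all real $n\times n$ matrices. For $n\ge15$ and $k=\lfloor(n-9)/6\rfloor$,

$$2^{k(k-1)}\le\nu(n)\le2^{n^2+2n}.$$

PROOF: For the upper bound we may assume that $M$ is $R_0$. For $S\subset\{1,\ldots,n\}$, let $C_S$ be the cone generated by the columns of $-M$ indexed by $S$ and the remaining columns of the identity matrix. A vector $d>0$ is admissible exactly when it lies in no $C_S$ with $S\ne\emptyset$. In particular, $D(M)$ is open.

The boundary of each $C_S$, including the orthant $C_\emptyset$, lies in at most $n$ hyperplanes through the origin. Together these hyperplanes cut out at most

$$\sum_{i=0}^n\binom{n2^n}{i}\le(3\cdot2^n)^n\le 2^{n^2+2n}$$

open cells. Each cell is contained in $D(M)$ or disjoint from it, so each component of $D(M)$ contains a cell.

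For the lower bound we iterate the tent map $T(x)=2x-4(x-\frac12)^+$, a device used for networks by Telgarsky (2016). On $[0,1]$, the iterate $T^k$ is nonnegative and vanishes exactly at the multiples of $2^{1-k}$. Take $l=k$ and

$$f(a,\xi)=\Big(T^k\Big(\sum_i(a_i+\xi_i-1)^+\Big)\Big)^++\Big|\sum_i\xi_i-1\Big|.$$

A network of length $2k+3$ computes $f$. If $\xi$ is the $i$-th unit vector, then $f=T^k(a_i)$. For all other $\xi\in\{0,1\}^k$, we have $f\ge1$. Hence $W=W'$ is a disjoint union of $2^{k(k-1)}$ open cubes.

Lemma 4 gives a matrix of order $6k+9$ whose admissible set has this many components. A direct sum with an identity matrix raises the order to $n$, and only multiplies the admissible set by an open orthant. ∎

*Theorem 3* — Deciding whether a rational matrix has an admissible vector, that is, whether it belongs to **R**, is $\Sigma_2^p$-complete. The problem remains $\Sigma_2^p$-hard for $R_0$-matrices $M$ such that $\mathrm{SOL}(M+q)\ne\emptyset$ for every $q$.

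PROOF: If $D(M)\neq\emptyset$, it contains one of the cells in the proof of Theorem 2. That cell is defined by inequalities $\langle c^i,d\rangle>0$, where each $c^i$ can be chosen rational and of polynomial size. The system $\langle c^i,d\rangle\ge1$ is feasible, so it has a solution of polynomial size, however many inequalities there are (Schrijver 1986, Chapter 10).

A given $d>0$ is admissible exactly when, for every nonempty $S$, the linear system

$$x\in\Delta,\quad\theta\ge0,\quad Mx+\theta d\ge0,\quad x_j=0\ (j\notin S),\quad(Mx+\theta d)_j=0\ (j\in S)$$

is infeasible. For each $d$ and $S$ this can be tested in polynomial time. The problem is therefore in $\Sigma_2^p$.

For hardness, let $\Psi$ be as in Lemma 1(a). Read its literals as the affine functions $a_i$, $1-a_i$, $\xi_i$ and $1-\xi_i$. Put

$$f(a,\xi)=\sum(\lambda_1+\lambda_2+\lambda_3-\tfrac52)^+,$$

with one summand for each conjunction $\lambda_1\wedge\lambda_2\wedge\lambda_3$.

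A Boolean witness $a$ for the sentence lies in $W$. Conversely, in a positive summand all three literals exceed $\frac12$, so rounding any point of $W$ gives a Boolean witness. As $W$ is relatively open in $[0,1]^k$, it is nonempty exactly when $W'$ is. Lemma 4 completes the reduction. ∎

*Remark 3*: For a given $d$, admissibility is a co-NP property, like those treated by Coxson (1994) and Tseng (2000). By Theorem 3, membership in **R** is not a co-NP property unless NP = co-NP.

For higher degrees, semialgebraic sets take the place of polyhedral sets.

*Theorem 4* — Fix an integer $\beta\ge2$.

(a) For every open semialgebraic set $U\subset(0,1)^k$, there is a homogeneous polynomial map $G$ of degree $\beta$, in some dimension, with $\pi(D(G))=U$.

(b) Deciding whether a rational homogeneous polynomial map of degree $\beta$ has an admissible vector is $\exists\forall\mathbb R$-complete.

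PROOF: For a polynomial $P$, consider the compact set

$$Z=\{a\in[0,1]^k:\ P(a,\eta)\le0\text{ for some }\eta\in[0,1]^N\}. \qquad\ldots(9)$$

We shall construct $G$ such that

$$\pi(D(G))=\{\alpha\in(-\infty,1)^k:(\alpha^+)^{1/\beta}\notin Z\}. \qquad\ldots(10)$$

Replace $P\le0$ by $P+P_0\eta_0=0$, where $\eta_0\in[0,1]$ and $P_0$ is the sum of the absolute values of the coefficients of $P$. Introduce variables for the partial products in the monomials of $P$; these also lie in $[0,1]$. After enlarging $N$, we obtain equations of degree at most two in $a$ and $\eta\in[0,1]^N$. Put $l=2N$ and $\eta_i=N\xi_i$, and add the equations $N(\xi_i+\xi_{N+i})=1$. Homogenizing gives quadratic forms $Q_1,\ldots,Q_h$ in $(t,a,\xi)$ such that, for $a\in[0,1]^k$,

$$a\in Z\iff\text{some }\xi\ge0\text{ with }|\xi|=1\text{ satisfies }Q_j(1,a,\xi)=0\text{ for all }j. \qquad\ldots(11)$$

Scale the forms so that the absolute values of all their coefficients add up to at most $\frac1{16}$.

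Let $u=(\xi,z)\in R^{l+h}$ and $\sigma=\langle e,\xi\rangle$. Define

$$\begin{aligned}
H_{\xi_i}&=\sigma^\beta-t^\beta+t^{\beta-2}\sum_j(z_j-t)\frac{\partial Q_j}{\partial\xi_i}+4l\,p^{\beta-1}\xi_i-3p^\beta,\\
H_{z_j}&=z_j^\beta-t^\beta-t^{\beta-2}Q_j-3p^\beta,\\
E&=t^{\beta-2}\Big[(\sigma-t)^2+\sum_j(z_j-t)^2\Big],
\end{aligned}$$

where $t^0=1$.

*Condition* (A). Put $\rho=\max(t+p,\sigma)$. Then $|Q_j|\le\rho^2/16$ and $\sum_j|\partial Q_j/\partial\xi_i|\le\rho/8$. If $z_j>0$ in a solution, its row gives $z_j^\beta\le4\rho^\beta$. Thus $z_j\le2\rho$ for all $j$, and the third term of $H_{\xi_i}$ is at most $\rho^\beta/4$ in absolute value.

If $\sigma>t+p$, some $\xi_i$ is positive, and its row gives $\sigma^\beta\le3(t+p)^\beta+\sigma^\beta/4$. In every case, then, $\rho\le2(t+p)$. So (A) holds with $C=2+4h$.

*Condition* (B). Let $t=0$, $p=1$, $a=0$ and $|b|\le1$. On the box $[0,1/l]^l\times[0,2]^h$, the preceding estimates hold with $\rho=1$. Each component of $H+b$ is at most $1+\frac14-3+1<0$ on the face where its own variable is zero. It is at least $4-\frac14-3>0$ on the opposite face. The Poincaré–Miranda theorem gives a zero in the box.

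Take $K=\beta+1$, and let $G$ be the map (5). By (8), equation (10) follows from the next two claims. In both, $t=1$ and $p=0$.

*If $a\notin Z$, then $\phi(a,b)>K|b|$ for some $b>0$.* Otherwise there are vectors $b\to0$ with corresponding solutions for which $E\to0$. By (A), a subsequence converges to a solution for $b=0$ with $\sigma=1$ and $z=e$. The rows $z_j$ then give $Q_j=0$ for all $j$, contrary to (11).

*If $a\in Z$, then $\phi(a,b)\le K|b|$ for all $b\ge0$.* Put

$$\zeta(w)=((1+w)^+)^{1/\beta},\qquad\psi(w)=\int_0^w(\zeta(w')-1)\,dw'.$$

For $w\ge-1$, the substitution $1+w'=(1-\lambda+\lambda\zeta(w))^\beta$ gives

$$\psi(w)=(\zeta(w)-1)^2\int_0^1\beta\lambda(1-\lambda+\lambda\zeta(w))^{\beta-1}d\lambda\ \ge\ \frac{(\zeta(w)-1)^2}{\beta+1}.$$

The lower bound persists for $w<-1$, because there $\psi(w)\ge\psi(-1)$. Also $\psi(-w)\le w$ for $w\ge0$.

On $R^l_+$, consider the continuously differentiable function

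$$\Theta(\xi)=\int_1^\sigma(w^\beta-1)\,dw+\sum_j\psi(Q_j-b_{z_j})+\langle b_\xi,\xi\rangle.$$

Its first term is at least $(\sigma-1)^2/2$ and the others are nonnegative, so it has a minimizer $\xi$. Put $z_j=\zeta(Q_j-b_{z_j})$. Then the complementarity conditions hold in the rows $z_j$. They also hold in the rows $\xi_i$, since $\nabla\Theta=H_\xi+b_\xi$. With $\xi^*$ as in (11), we obtain

$$\phi(a,b)\le E(1,a,u)\le(\beta+1)\Theta(\xi)\le(\beta+1)\Theta(\xi^*)\le(\beta+1)|b|.$$

This proves the claim, and hence (10).

For (a), let $Z=\{a\in[0,1]^k:a^\beta\notin U\}$. This set is closed and semialgebraic, so it is a finite union of sets $\{a:\gamma_{ij}(a)\ge0\text{ for all }j\}$ with finitely many polynomials $\gamma_{ij}$ (Bochnak *et al.* 1998, Theorem 2.7.2). We may assume $|\gamma_{ij}|\le1$ on the cube. Then $Z$ has the form (9) with $P=\prod_i\sum_j(\gamma_{ij}(a)-\eta_{ij})^2$, and (10) gives $\pi(D(G))=U$.

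For (b), membership in $\exists\forall\mathbb R$ is immediate from (2). If $P$ is as in Lemma 1(b), the construction takes polynomial time, since $\beta$ is fixed. As $Z$ is closed, (10) shows that $D(G)\ne\emptyset$ exactly when $Z\neq[0,1]^k$. This is the sentence in Lemma 1(b). ∎

When $G$ is only required to be continuous, no extra variables are needed, and the admissible sets can be characterized completely.

*Theorem 5* — Let $n\ge3$, $\beta>0$ and $U\subset\Delta^\circ$. There is a continuous map $G:R^n_+\to R^n$, homogeneous of degree $\beta$, with $D(G)\cap\Delta=U$ if and only if $X=\Delta\setminus U$ is compact, connected and locally connected.

PROOF: Suppose that $G$ exists. If it is not $R_0$, then $X=\Delta$ and there is nothing to prove. Otherwise $\Phi/|\Phi|$ maps the sphere $\Sigma=\{w:|w|=1\}$ to itself and fixes $\Delta$ pointwise. Let $Y$ be the image of the connected polyhedron $\Sigma\setminus\Delta^\circ$. By the correspondence following (3),

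$$\partial\Delta\subset Y\cap\Delta=X.$$

By Lemma 2, $Y$ is the image of a path $\gamma:[0,1]\to\Sigma$. We may take this path to begin and end in $\partial\Delta$.

The set $\gamma^{-1}(\Sigma\setminus\Delta)$ is a disjoint union of at most countably many open intervals, whose endpoints are mapped into $\partial\Delta$. Identify $\partial\Delta$ with a round sphere of dimension $n-2\ge1$. On each interval, replace $\gamma$ by a shortest arc in $\partial\Delta$ with the same endpoints.

By uniform continuity, the diameters of both the old and the new pieces tend to zero with the lengths of the intervals. The modified map is therefore a uniform limit of paths, and so is continuous. Its image is $X$, and Lemma 2 gives the three properties.

Conversely, suppose that $X$ has these properties. By Lemma 2, there is a path $\gamma:[0,1]\to R^n$ that runs along the segment from $-e$ to $(1,0,\ldots,0)\in X$ and then traces out exactly $X$. Before the end of the segment, its second coordinate is negative. Define $G(0)=0$ and

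$$G(x)=-|x|^\beta\,\gamma\big(n\min_jx_j/|x|\big)\qquad(x\ne0).$$

This map is continuous and homogeneous of degree $\beta$.

Let $q\ge0$. If $x\neq0$ has a zero component, then $G(x)=|x|^\beta e>0$, so $x\notin\mathrm{SOL}(G+q)$. If $x>0$, then $x\in\mathrm{SOL}(G+q)$ exactly when $q=-G(x)$. As $x$ ranges over the positive vectors, the argument of $\gamma$ takes every value in $(0,1]$. Hence a nonzero solution exists exactly when $q$ is a positive multiple of a point of $X$. It follows that $G$ is $R_0$ and $D(G)\cap\Delta=U$. ∎

*Remark 4*: For $n=3$, the admissible vectors in the triangle $\Delta$ may be precisely the holes of the Sierpiński gasket, but they cannot form an annulus. The restriction $n\ge3$ is needed. For $n=2$ and an $R_0$-map $G$, the set $Y$ is a connected subset of a circle and contains both ends of $\Delta$, so $D(G)$ is convex.
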